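# Sharper Bounds for the Maximum Box Problem in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum box problem asks for a box in $\mathbb R^n$ that contains as many points of a set $X^+$ as possible and no point of a set $X^-$. Let $m=|X^+|+|X^-|$. Under the combinatorial $k$-clique hypothesis, we show that for fixed $n\ge 6$ no combinatorial algorithm solves the problem in time $O(m^{\lfloor 2n/3\rfloor-\varepsilon})$. Earlier reductions gave exponents of at most $n/4$. We then consider data in which the positive points take at most $r$ values in each coordinate and $|X^-|\le r^{g-1}$, for a fixed integer $g\ge2$. For such data we solve the weighted problem in expected time $\tilde O(m+r^{2n(1-1/g)})$. If $g$ divides $2n$ and $2n\ge g(g+1)$, this exponent of $r$ is optimal for combinatorial algorithms under the same hypothesis.

## 1 Introduction

A *box* in $\mathbb R^n$ is a product of $n$ closed intervals. In the logical analysis of data, a box containing observations of only one class serves as a classification rule, or *pattern*. Eckstein, Hammer, Liu, Nediak and Simeone [10] introduced the problem of finding a pattern that contains the most observations. They proved that it is $\mathcal{NP}$-hard in general, and that for fixed $n$ it can be solved in polynomial time by examining $|X^+|^{2n}$ boxes. We study how large the degree of the polynomial has to be.

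Backer and Keil [2] lowered the running time to $O(m^n\log^{n-2}m)$ for $n\ge3$. Chan [5] obtained the exponent $(5n+2)/6$ for the related problem of maximizing volume. On the other side, Giannopoulos, Knauer, Wahlström and Werner [11] proved W[1]-hardness. They encode $k$-clique on $N$ vertices by $O(N^2)$ points in dimension $2k$, which gives the conditional exponent $n/4$ for combinatorial algorithms. The hyperclique reductions of Gorbachev and Künnemann [12] do not exceed $n/4$ either. Backurs, Dikkala and Tzamos [3] reach the exponent $n$, but for a different problem, in which weights of both signs are available.

Our main result, Proposition 4, raises the conditional lower bound from $n/4$ to $\lfloor 2n/3\rfloor$ for the unweighted problem in every fixed dimension $n\ge6$. It assumes the combinatorial $k$-clique hypothesis and concerns combinatorial algorithms. The reduction works because three sides of a box can be confined to about $m$ joint positions, on all of which certain sums are constant. Positive points can then be added in bulk without favoring any position, and removing some of them imitates negative weights.

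Our second result concerns data whose positive points take at most $r$ values per coordinate, as happens after discretization. If $|X^-|\le r^{g-1}$, Proposition 6 solves the weighted problem in expected time $\tilde O(m+r^{2n(1-1/g)})$. For $r=\lceil\sqrt m\,\rceil$ and $n\ge2$ this is $\tilde O(m^{2n/3})$, whereas exhaustive search and the bound of [2] both give about $m^n$. Proposition 7 gives a matching conditional lower bound in terms of $r$ when $g$ divides $2n$ and $2n\ge g(g+1)$. The instances of Proposition 4 use more than $\sqrt m$ values per coordinate, and we do not determine the exact exponent for unrestricted data.

Section 2 fixes the terminology, and Section 3 proves the general lower bound. Section 4 presents the algorithm and its matching lower bound. Finally, Section 5 applies the algorithm to arbitrary data, at the price of an additive error.

## 2 Definitions and terminology

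We write $[N]=\{0,\dots,N-1\}$, and $\mathbb Z_+$ for the nonnegative integers. The parameters $n,g,h,k$ are constants, and $\tilde O$ hides polylogarithmic factors. Points of $X^+$ are *positive* and points of $X^-$ are *negative*. A box $[\mathbf l,\mathbf u]$ is *homogeneous* if it contains no negative point.

**Weighted Maximum Box Problem:** Given nonnegative weights on $X^+$, find a homogeneous box whose positive points have the largest total weight.

The *maximum box problem* is the case of unit weights. A homogeneous box is *strong* [13] if no homogeneous box contains a proper superset of its positive points. Strong boxes with the same positive points are counted once.

**Weighted $k$-Clique Problem:** Given functions $w_{ij}:[N]^2\to\{0,\dots,W\}$ for $1\le i<j\le k$, maximize $\sum_{i<j}w_{ij}(v_i,v_j)$ over $v_1,\dots,v_k\in[N]$.

If every $w_{ij}$ is the adjacency matrix of a given graph, then $W=1$, and the maximum is $\binom k2$ exactly when the graph has a $k$-clique.

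The *combinatorial $k$-clique hypothesis* (see, e.g., [6]) states that for no $k\ge3$ and $\varepsilon>0$ can a combinatorial algorithm, possibly randomized, detect a $k$-clique in time $O(N^{k-\varepsilon})$. The word "combinatorial" is customary and informal. It excludes fast matrix multiplication and similar algebraic methods. Our reductions themselves are valid for all algorithms.

A box has $2n$ *sides* $(j,+)$ and $(j,-)$, where $j=1,\dots,n$. Two sides with the same $j$ are *opposite*. We index vectors of $\mathbb Z_+^{2n}$ by sides, compare them componentwise, and write $\mathbf e_f$ for the unit vector of side $f$. Given a finite set $Q\subset\mathbb Z_+^{2n}$, a vector $\mathbf x\in\mathbb Z_+^{2n}$ is *feasible* if no $\mathbf p\in Q$ satisfies $\mathbf p\le\mathbf x$.

Let $B(\mathbf x)$ be the box with $u_j=x_{(j,+)}$ and $l_j=-x_{(j,-)}$. A vector $\mathbf p\in\mathbb Z_+^{2n}$ is *admissible* if its support contains no two opposite sides. We identify it with the point of $\mathbb R^n$ whose coordinates are $p_{(j,+)}-p_{(j,-)}$. This point lies in $B(\mathbf x)$ if and only if $\mathbf p\le\mathbf x$.

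A *centered instance* consists of a finite set $Q$ of nonzero admissible vectors, together with nonnegative integer weights $c(\mathbf p)$ on finitely many admissible vectors. A vector $\mathbf x$ *collects* the weight $\sum_{\mathbf p\le\mathbf x}c(\mathbf p)$. The *value* of the instance is the largest weight collected by a feasible vector. As in [11], a heavy origin forces the optimal box to contain it.

**Proposition 1.** *Finding the value of a centered instance of total weight $C$ reduces to each of the following problems, with $X^-=Q$ and $X^+\cap X^-=\emptyset$:*

*(i) a weighted maximum box problem whose only additional point is the origin;*

*(ii) a maximum box problem with at most $3C+2$ positive points.*

*Proof.* Delete the weights on infeasible vectors, which are never collected. Set aside the weight at the origin, which is always collected.

For (i), give the origin weight $C+1$. Every optimal box then contains the origin. Rounding its bounds toward zero gives a box $B(\mathbf x)$ with the same integer points. Hence the optimum is the value plus $C+1$.

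For (ii), replace each $\mathbf p$ by the copies $(1+i\theta)\mathbf p$, for $i=1,\dots,c(\mathbf p)$. Add the copies $(\pm i\theta,0,\dots,0)$ of the origin, for $i=1,\dots,C+1$. Choose $\theta>0$ so that every copy is at distance less than $1/2$ from its original.

If $\mathbf x$ is feasible, then $B(\mathbf x)$ enlarged by $1/2$ on all sides is homogeneous and contains all copies of its integer points. So the optimum is at least the value plus $2C+2$.

By convexity, a box missing the origin misses at least half of the origin's copies, so it contains at most $2C+1$ positive points. A box containing the origin and a copy of $\mathbf p$ also contains $\mathbf p$. Rounding as before shows that the optimum is at most the value plus $2C+2$. □

Finally, a *layout* is a family of disjoint *groups* of sides such that no group contains two opposite sides, and there is at most one opposite pair between any two groups. Every simple graph with at most $n$ edges yields a layout. Take one group for each vertex and one coordinate for each edge, and give the two sides of that coordinate to the two ends of the edge.

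## 3 Complexity analysis

Let $n\ge6$ and $t=\lfloor 2n/3\rfloor\ge4$. Take the cycle on $1,\dots,t$ and add the chords $\{i,i+\lfloor t/2\rfloor\}$ for $i=1,\dots,\lfloor t/2\rfloor$. This graph is simple. It is cubic, except that vertex $t$ has degree two when $t$ is odd; in that case we give vertex $t$ one side of an additional coordinate. We obtain a layout of $t$ triples using $\lceil 3t/2\rceil\le n$ coordinates. All vectors in this section vanish on the unused sides.

Fix $h\ge1$ and put $k=ht$. We cut a sequence of $k$ vertices into $t$ *words* of $h$ letters, and let each triple choose one word.

### 3.1 Word representation

Let $R=2N$. The *state* of a word $\mathbf v\in[N]^h$ is the vector $\mathbf s(\mathbf v)\in\mathbb Z_+^3$ whose components have the following digits in base $R$, most significant first:

$$
(v_1,\dots,v_h),\qquad (v_h,\dots,v_1),\qquad (z_1,\dots,z_h),
$$

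where $z_i=2N-2-v_i-v_{h+1-i}$.

Storing a word together with its reversal is a device of [3], developed further in [12]. The purpose of the third component is to make the three digits in every position add up to $2N-2$.

For $1\le\lambda\le h$, let $\pi_\lambda(y)=\lfloor y/R^{h-\lambda}\rfloor$ be the number formed by the first $\lambda$ digits of $y$. Every state $\mathbf s$ satisfies

$$
\sum_{i=1}^3\bigl(\pi_\lambda(s_i)+1\bigr)=G_\lambda, \tag{1}
$$

where $G_\lambda=3+(2N-2)(1+R+\dots+R^{\lambda-1})=O(N^\lambda)$.

Taking $\lambda=h$ shows that all states have the same sum of components. Distinct states are therefore incomparable. A *configuration* is a vector whose restriction to every triple is a state. Configurations correspond bijectively to sequences in $[N]^k$.

### 3.2 Negative points

In three dimensions, linearly many negative points suffice to prescribe the states. This fact is known (see, e.g., [9]), and we include a proof that allows ties.

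**Proposition 2.** *For any set $S$ of $M$ vectors in $\mathbb Z_+^3$, one can find in time $\tilde O(M)$ a set $P\subset\mathbb Z_+^3$ of at most $2M+1$ vectors with the following property. A vector of $\mathbb Z_+^3$ is below some member of $S$ if and only if it is above no member of $P$.*

*Proof.* Sort $S$ as $\mathbf s^1,\dots,\mathbf s^M$ by nonincreasing third component. Let $A_i$ consist of the points of $\mathbb Z_+^2$ that are below none of the projections of $\mathbf s^1,\dots,\mathbf s^i$ to the first two components. Call the minimal points of $A_i$ its *corners*.

The set $A_0$ has one corner. Step $i$ deletes the corners below $(s^i_1,s^i_2)$, which are consecutive along the staircase, and creates at most two new ones. Thus at most $2M+1$ corners ever appear, and a search tree maintains them in total time $\tilde O(M)$.

If a corner $(y_1,y_2)$ is deleted at step $i$, put $(y_1,y_2,s^i_3+1)$ in $P$. If it is never deleted, put $(y_1,y_2,0)$ in $P$.

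No member of $P$ is below a member of $S$. For a corner deleted at step $i$, the first two components exclude $\mathbf s^1,\dots,\mathbf s^{i-1}$, and the third excludes the rest. For a surviving corner, the first two components exclude all of $S$.

Conversely, let $\mathbf x$ be below no member of $S$, and let $i$ be the number of members whose third component is at least $x_3$. Then $(x_1,x_2)$ is above a corner of $A_i$. That corner either survives, or is deleted at a step $i'>i$, where $s_3^{i'}+1\le x_3$. In both cases $\mathbf x$ is above a member of $P$. □

Apply Proposition 2 to the $N^h$ states, and let $Q$ contain a copy of $P$ on each triple. Then $|Q|=O(N^h)$, and the members of $Q$ are admissible and nonzero. A vector is feasible exactly when it is below a configuration. Since weights are nonnegative, the value of the instance will be attained at a configuration.

### 3.3 Positive points

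With signed weights, any function of two prefixes can be obtained by telescoping its differences, as in [3]. Identity (1) lets us dispense with the signs. Weights placed on the same vector are added.

**Proposition 3.** *Let $T$ and $T'$ be distinct triples, and let $f\in T$ and $f'\in T'$ be sides that are not opposite. Let $1\le\lambda,\lambda'\le h$ and $\varphi:[R^\lambda]\times[R^{\lambda'}]\to\{0,\dots,W\}$. One can place nonnegative integer weights of total $O(WN^{\lambda+\lambda'})$ on $O(N^{\lambda+\lambda'})$ admissible vectors so that every configuration $\mathbf x$ collects*

$$
\varphi\bigl(\pi_\lambda(x_f),\pi_{\lambda'}(x_{f'})\bigr)+2WG_\lambda G_{\lambda'} .
$$

*Proof.* There is at most one opposite pair between $T$ and $T'$, and it is not $(f,f')$. By symmetry we may therefore assume that $f$ is opposite to no side of $T'$.

First, put weight $2W$ on each of the admissible vectors

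$$
iR^{h-\lambda}\mathbf e_f+i'R^{h-\lambda'}\mathbf e_{\sigma'},\qquad i\in[R^\lambda],\ \ i'\in[R^{\lambda'}],\ \ \sigma'\in T'. \tag{2}
$$

By (1) applied to $T'$, a configuration collects from them

$$
2W\bigl(\pi_\lambda(x_f)+1\bigr)\sum_{\sigma'\in T'}\bigl(\pi_{\lambda'}(x_{\sigma'})+1\bigr)=2WG_{\lambda'}\bigl(\pi_\lambda(x_f)+1\bigr).
$$

Second, put weight $2WG_{\lambda'}$ on each vector $iR^{h-\lambda}\mathbf e_\sigma$ with $i\in[R^\lambda]$ and $\sigma\in T\setminus\{f\}$. By (1) applied to $T$, every configuration now collects exactly $2WG_\lambda G_{\lambda'}$.

Third, change the weight of each vector (2) with $\sigma'=f'$ by

$$
\varphi(i,i')-\varphi(i-1,i')-\varphi(i,i'-1)+\varphi(i-1,i'-1),
$$

where $\varphi$ is zero if an argument is negative. Each change lies between $-2W$ and $2W$, so all weights remain nonnegative. The changes collected by $\mathbf x$ telescope to $\varphi(\pi_\lambda(x_f),\pi_{\lambda'}(x_{f'}))$.

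We have used $O(R^{\lambda+\lambda'})$ vectors, of total weight $O(WR^{\lambda+\lambda'}+WG_{\lambda'}R^\lambda)=O(WN^{\lambda+\lambda'})$. □

### 3.4 The reduction

**Proposition 4.** *Fix $n\ge6$ and $h\ge1$, and let $k=h\lfloor2n/3\rfloor$. The weighted $k$-clique problem reduces in time $\tilde O(N^{h+1})$ to one weighted maximum box problem with $O(N^{h+1})$ points in $\mathbb R^n$. If $W=1$, it reduces to an unweighted problem within the same bounds.*

*Consequently, under the combinatorial $k$-clique hypothesis, no combinatorial algorithm solves the maximum box problem in $\mathbb R^n$ in time $O(m^{\lfloor 2n/3\rfloor-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* We use the set $Q$ of Section 3.2, and account for every pair of letters.

Consider first the pairs within one triple. Give each state $\mathbf s(\mathbf v)$ of that triple the sum of the clique weights between the letters of $\mathbf v$. States are incomparable, so a configuration collects only the weight of its own state.

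Next, consider one letter of $T$ and one letter of $T'\ne T$. Let $a,b\in T$ be the sides holding the word and its reversal, and define $a',b'\in T'$ likewise. There is at most one opposite pair between $T$ and $T'$. After exchanging the names $a'$ and $b'$ if necessary, neither $(a,a')$ nor $(b,b')$ is opposite.

Suppose the two letters occupy position $\lambda$ on side $a$ and position $\lambda'$ on side $a'$. On sides $b$ and $b'$ they then occupy positions $h+1-\lambda$ and $h+1-\lambda'$. These four positions add up to $2h+2$. Hence, for one of the pairs $(a,a')$ and $(b,b')$, the two positions add up to at most $h+1$.

Apply Proposition 3 to that pair of sides, with those positions as the prefix lengths. Let $\varphi$ be the relevant clique weight of the last digits of its two arguments, or zero if either digit is at least $N$.

Altogether, every configuration collects the clique weight of its $k$ vertices plus one known constant. The centered instance has $O(N^{h+1})$ vectors and total weight $O(WN^{h+1})$. Proposition 1 completes both reductions.

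For the last statement we may assume $\varepsilon\le1$. Choose $h$ with $\varepsilon(h+1)\ge t+1$. An algorithm with running time $O(m^{t-\varepsilon})$ would then detect a $k$-clique in time $O(N^{(h+1)(t-\varepsilon)})=O(N^{k-1})$. □

Several clique hypotheses for unrestricted algorithms have recently been refuted [1, 4], and we do not assume them. The reduction still carries information about such algorithms. Suppose that, for some $n\ge6$ divisible by $3$, the weighted problem could be solved in time $O(m^{0.66n})$. Then weighted $k$-clique with polynomially bounded weights could be solved in time $N^{0.99k+O(1)}$. The best bound we know is $N^{0.993k+O(1)}$, which follows from the triangle algorithm of [4] and the reductions used in [1].

## 4 Enumeration algorithm for data with few values

We represent boxes by integer vectors, bound the number of maximal feasible vectors, and list them. We then show that the resulting exponent is conditionally optimal.

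### 4.1 Box representation

Let $r\ge2$. A *grid* consists of values $v_{1j}<\dots<v_{r_jj}$ for each coordinate $j$, where $r_j\le r$. A *grid box* has all its bounds among these values. If the grid consists of the coordinates of the positive points, nothing is lost by considering only grid boxes.

A vector $\mathbf x\in\mathbb Z_+^{2n}$ with all $x_{(j,\pm)}<r_j$ represents the grid box with

$$
u_j=v_{1+x_{(j,+)},\,j},\qquad l_j=v_{r_j-x_{(j,-)},\,j}.
$$

We allow this box to be empty. For a data point $\mathbf a$, let $\hat a_{(j,+)}$ be the number of grid values of coordinate $j$ that are less than $a_j$, and $\hat a_{(j,-)}$ the number that are greater. Then $\mathbf a$ lies in the box if and only if $\hat{\mathbf a}\le\mathbf x$.

Let $Q$ consist of the vectors $\hat{\mathbf a}$ with $\mathbf a\in X^-$ and the $2n$ *boundary vectors* $r_j\mathbf e_{(j,\pm)}$. The feasible vectors represent exactly the homogeneous grid boxes, and it suffices to examine the maximal ones.

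### 4.2 Number of maximal vectors

The next proof combines two known ideas. One is the entropy argument behind Shearer's inequality [7]. The other is the decoding in random order by which Paturi, Pudlák and Zane [14] count isolated satisfying assignments.

**Proposition 5.** *Let $D=2n$, let $Q\subset\mathbb Z_+^D$ have $q$ elements, and suppose that all feasible vectors lie in $[r]^D$. For every fixed integer $g\ge2$, the number of maximal feasible vectors is*

$$
O\Bigl(\bigl(q\,r^{(g-1)^2}\bigr)^{D/g^2}\log^{D(D-1)}r\Bigr).
$$

*Proof.* Number the components $1,\dots,D$, and write each of them with $b=\lceil\log_2r\rceil$ bits. Let $\langle y\rangle_d$ be $y$ with all but its first $d$ bits set to zero.

Let $\mathbf x$ be maximal. For each $i$ the vector $\mathbf x+\mathbf e_i$ is infeasible. We can therefore choose a *blocker* $\mathbf p^i\in Q$ with $p^i_i=x_i+1$ and $p^i_j\le x_j$ for all $j\ne i$.

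For $j\neq i$, let $d_{ij}$ be the least $d\in\{0,\dots,b\}$ with $\langle x_j\rangle_d\ge p^i_j$. Put $d_{ii}=b$. Call the matrix $(d_{ij})$ the *type* of $\mathbf x$. There are at most $(b+1)^{D(D-1)}$ types, so it suffices to count the vectors of one fixed type.

Say that $i$ *reads* the first $d_{ij}$ bits of $x_j$, for every $j$. Two facts hold.

(a) The bits read by $i$ are determined by $\mathbf p^i$. Indeed, $x_i=p^i_i-1$. If $j\ne i$ and $d=d_{ij}\ge1$, then

$$
\langle x_j\rangle_d-2^{b-d}\le\langle x_j\rangle_{d-1}<p^i_j\le\langle x_j\rangle_d .
$$

Thus $\langle x_j\rangle_d$ is $p^i_j$ rounded up to a multiple of $2^{b-d}$.

(b) The bits that $i$ reads in the other components determine $x_i$. To see this, replace each $x_j$ with $j\neq i$ by $\langle x_j\rangle_{d_{ij}}$. The resulting vector is feasible, and adding $\mathbf e_i$ puts it above $\mathbf p^i$. So $x_i$ is the largest feasible value of component $i$, given these truncated components.

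Now draw $\mathbf x$ uniformly from the maximal vectors of our type. Its entropy $H(\mathbf x)$ is the binary logarithm of their number. For each of the $Db$ bit positions $\beta$, let $\delta_\beta\ge1$ be the number of indices that read it. Let $Z_i$ be the tuple of bits read by $i$. For $c\ge0$, let $Y_c$ be the tuple of bits with $\delta_\beta>c$.

Order the positions by nonincreasing $\delta_\beta$, and let $\eta_\beta$ be the entropy of bit $\beta$ conditioned on all earlier bits. Conditioning does not increase entropy, so $H(Z_i)$ is at least the sum of $\eta_\beta$ over the positions read by $i$. Every $Y_c$ is an initial segment of the order. Together with (a), this gives

$$
\sum_{c\ge0}H(Y_c)=\sum_\beta\delta_\beta\eta_\beta\le\sum_{i=1}^DH(Z_i)\le D\log_2q. \tag{3}
$$

Next, take any ordering of the indices $1,\dots,D$. Call a bit of $x_j$ *kept* if some index preceding $j$ reads it. The kept bits determine $\mathbf x$, because the components can be recovered in order using (b). When we reach $i$, the earlier components are known, and the bits that $i$ reads in later components are kept.

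In a uniformly random ordering, a bit $\beta$ of $x_j$ is kept unless $j$ comes first among its $\delta_\beta$ readers. It is therefore kept with probability $1-1/\delta_\beta$. Since $\mathbf x$ is determined by $Y_c$ and the kept bits outside $Y_c$, averaging over the orderings gives

$$
H(\mathbf x)\le H(Y_c)+\sum_{\beta:\ \delta_\beta\le c}\Bigl(1-\frac1{\delta_\beta}\Bigr). \tag{4}
$$

Add (4) over $c=0,\dots,g^2-1$. A position with $\delta\ge g^2$ readers contributes nothing to the last sums. A position with $\delta<g^2$ readers contributes

$$
(g^2-\delta)\Bigl(1-\frac1\delta\Bigr)=g^2+1-\delta-\frac{g^2}{\delta}\le(g-1)^2 .
$$

Using (3), we obtain

$$
g^2H(\mathbf x)\le D\log_2q+(g-1)^2Db.
$$

Since $2^b<2r$, the bound follows. □

### 4.3 Enumeration

We use randomized incremental construction [8]. Start with the boundary vectors alone, for which there is one maximal vector. Insert the other members of $Q$ in random order.

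When $\mathbf p$ is inserted, the maximal vectors that are not above $\mathbf p$ remain maximal, and the others are deleted. For each deleted $\mathbf x$ and each $i$ with $p_i\ge1$, form a *candidate* by replacing $x_i$ with $p_i-1$. All candidates are feasible.

Every new maximal vector $\mathbf y$ is a candidate. Indeed, $\mathbf y$ is below some deleted $\mathbf x$ and has $y_i<p_i$ for some $i$. It is thus below a candidate, and by maximality equal to it. We retain a candidate $\mathbf y$ if all the vectors $\mathbf y+\mathbf e_i$ are infeasible, and we discard duplicates.

Store the current maximal vectors and the inserted members of $Q$ in dynamic range trees. The work is then polylogarithmic per inserted member and per maximal vector ever created.

Let $M$ be the bound of Proposition 5, which is valid at every stage. Fix the set of the first $s$ inserted vectors, and fix $2n$ blockers for each maximal vector at that stage. Such a vector is new at step $s$ only if one of its blockers was inserted last, which has probability at most $2n/s$. The expected number of vectors created is therefore at most $1+\sum_s2nM/s=\tilde O(M)$.

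Finally, a range tree on the vectors $\hat{\mathbf a}$ with $\mathbf a\in X^+$ gives the weight of each maximal vector in polylogarithmic time. We have $q\le|X^-|+2n$. If $q=O(r^{g-1})$, the exponent of $r$ in Proposition 5 is

$$
\frac{2n\bigl(g-1+(g-1)^2\bigr)}{g^2}=2n\Bigl(1-\frac1g\Bigr).
$$

When the grid contains all positive coordinates, every nonempty set of positive points of a strong box arises from a maximal vector. We have proved the following.

**Proposition 6.** *Fix $n$ and an integer $g\ge2$, and suppose that $|X^-|\le r^{g-1}$. For any grid with at most $r$ values per coordinate, a homogeneous grid box of maximum weight can be found in expected time*

$$
\tilde O\bigl(m+r^{2n(1-1/g)}\bigr).
$$

*In particular, if the positive points take at most $r$ values in each coordinate, then the weighted maximum box problem is solved exactly in this time, and there are $\tilde O(r^{2n(1-1/g)})$ strong boxes.*

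### 4.4 Optimality

**Proposition 7.** *Suppose that $g\ge2$ divides $2n$ and that $2n\ge g(g+1)$. Consider instances in $\mathbb R^n$ with $|X^-|\le r^{g-1}$ whose positive points take at most $r$ values per coordinate.*

*(i) There are such instances with $\Omega(r^{2n(1-1/g)})$ strong boxes.*

*(ii) Under the combinatorial $k$-clique hypothesis, no combinatorial algorithm solves the weighted problem on them in time $\tilde O(m+r^{2n(1-1/g)-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* Put $t=2n/g$. Since $t\ge g+1$ and $gt$ is even, there is a simple $g$-regular graph on $t$ vertices. It yields a layout of $t$ groups of $g$ sides, which uses every side.

Take a graph on the vertex set $[N]^{g-1}$, with adjacency function $w$, and put $V=N^{g-1}$. Any graph can be padded to this form with a constant-factor increase in its number of vertices. The state of a vertex $\mathbf v$ is now

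$$
\mathbf s(\mathbf v)=\Bigl(v_1,\dots,v_{g-1},\ (g-1)(N-1)-\sum_iv_i\Bigr).
$$

States have a constant sum. They are therefore incomparable, and any $g-1$ components determine a state.

On each group, put into $Q$ the vectors $N\mathbf e_1,\dots,N\mathbf e_{g-1}$ and all the vectors $\mathbf s(\mathbf v)+\mathbf e_g$. A vector is then feasible exactly when it is below a configuration, that is, below one state on each group. Give every state of every group weight $1$.

For each pair of groups $T,T'$, choose a set $U\subset T$ of $g-1$ sides, none of them opposite to a side of $T'$. For each vertex $\mathbf v'$, define $\varphi_{\mathbf v'}$ on $\mathbb Z^U$ as follows. Its value is $w(\mathbf v,\mathbf v')$ at the restriction of $\mathbf s(\mathbf v)$ to $U$, and zero at vectors that are not such restrictions. Let $\Delta$ be the product of the $g-1$ backward difference operators, so that $|\Delta\varphi_{\mathbf v'}|\le2^{g-1}$.

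For each $\mathbf y\in[gN]^U$, put weight $2^g+\Delta\varphi_{\mathbf v'}(\mathbf y)$ on the admissible vector that equals $\mathbf y$ on $U$, equals $\mathbf s(\mathbf v')$ on $T'$, and is zero elsewhere. By incomparability and telescoping, a configuration choosing $\mathbf v$ on $T$ and $\mathbf v'$ on $T'$ collects from these vectors

$$
w(\mathbf v,\mathbf v')+2^g\,\Pi(\mathbf v),\qquad\text{where }\ \Pi(\mathbf v)=\prod_{f\in U}\bigl(s_f(\mathbf v)+1\bigr)\le(gN)^{g-1}.
$$

Add the weight $2^g\bigl((gN)^{g-1}-\Pi(\mathbf v)\bigr)$ to the state $\mathbf s(\mathbf v)$ of $T$. The pair $T,T'$ now contributes $w(\mathbf v,\mathbf v')$ plus a known constant.

Proposition 1(i) turns this into a weighted instance whose optimum reveals whether the graph has a $t$-clique. It has $O(V^2)$ points, of which at most $tgV$ are negative. The coordinates of its positive points are integers of absolute value less than $gN$. The instance thus belongs to our class with $r=tgN$, and $r^{2n(1-1/g)}=\Theta(V^t)$.

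An algorithm as in (ii) would detect a $t$-clique in time $\tilde O(V^2+V^{t-\varepsilon/(g-1)})$. Since $t\ge3$, this proves (ii).

For (i), let $\mathbf x$ be a configuration, and consider a homogeneous box containing all positive points of $B(\mathbf x)$. It contains the origin, so its integer points lie in $B(\mathbf x')$ for some configuration $\mathbf x'$. It also contains the states of $\mathbf x$, which forces $\mathbf x'=\mathbf x$. The $V^t$ configurations therefore give distinct strong boxes. □

The total weight in this construction is $O(V^2)$. Taking $g=2$ and using Proposition 1(ii) gives the conditional exponent $n/2$ for combinatorial algorithms for the unweighted problem. This covers the dimensions $n=3,4,5$, to which Proposition 4 does not apply.

## 5 An application to data analysis

Numerical attributes are often discretized by cut points before patterns are sought. Proposition 6 accepts any grid, so it applies to arbitrary data once the cut points are chosen.

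Let $r=\lceil m^{1/(g-1)}\rceil$. In each coordinate, sort the values of the positive points with repetitions, and take every $\lceil|X^+|/r\rceil$-th value as a cut point. There are at most $r$ cut points. Each of the open intervals into which they divide the line contains the values of fewer than $|X^+|/r$ positive points.

Consider a maximum box. If one of its $n$ intervals contains no cut point, the box has fewer than $|X^+|/r$ positive points. Otherwise, shrinking it to a grid box loses fewer than $|X^+|/r$ points on each of its $2n$ sides. Since $|X^-|\le r^{g-1}$, we obtain the following.

**Proposition 8.** *Fix $n$ and an integer $g\ge2$. For arbitrary data, one can find in expected time $\tilde O(m+m^{2n/g})$ a homogeneous box, possibly empty, whose number of positive points is within $2n|X^+|\,m^{-1/(g-1)}$ of the maximum.*

For $g=3$ and $n\ge2$, the error is at most $2n\sqrt m$ and the expected time is $\tilde O(m^{2n/3})$. We leave open whether a combinatorial algorithm can find the exact optimum for arbitrary data in time $m^{2n/3+O(1)}$. By Proposition 4, the coefficient $2/3$ would be conditionally best possible.
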